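# Dialogues: Sublinear Communication for Probabilistic Inference up to Sensitivity Rank Four, and Not Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Kozlov and Singh showed that an edge of a tree belief network whose sensitivity has rank $r$ can be crossed by a message of $r$ numbers, and claimed that no less information will do. We ask whether this remains true when information is counted in bits and the two sides of the edge may talk back and forth. Both sides know the network, share random bits, and compute for free. Their combined evidence has probability at least $2^{-n}$, and one side must find its posterior probabilities to a fixed accuracy. For every fixed $r\ge2$, a single message needs $\Theta(n)$ bits in the worst case. We show that a dialogue needs $O(\log^2 n)$ bits for $r\le3$, $o(n)$ bits for $r=4$, and $\Theta(n)$ bits in the worst case for $r\ge5$. The upper bounds do not depend on the number of nodes or states. For $r\le3$ we also give a polylogarithmic protocol for trees of bounded degree in which every node is a separate processor.

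## 1 INTRODUCTION

Exact inference in a belief network is usually carried out on a tree of compound nodes, with neighbors passing messages to each other [Pearl, 1988; Lauritzen and Spiegelhalter, 1988]. A compound node can have very many states, so the messages can be long. Kozlov and Singh [1995] shortened them by describing each edge through its *sensitivity*, the linear map from a change in the distribution of one node to the change in the distribution of its neighbor. If the sensitivity has rank $r$, a message of $r$ numbers suffices. They claimed that this is the least information that can be sent.

For the number of coordinates of a linear message, the claim is correct. But the coordinates also have a length. If the evidence has probability $2^{-n}$, which is typical of about $n$ findings, a posterior probability is a ratio of two very small quantities. A message that is accurate enough for this takes on the order of $n$ bits. Since the receiver has evidence of its own, most of these bits may be irrelevant to it, and it could try to ask for the relevant ones. We show that the success of this idea depends on the rank, with a sharp threshold between four and five.

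In Section 2 we define the problem. In Section 3 we study how two parties can estimate an entry of a nonnegative matrix of low rank with small *relative* error. For sensitivity rank three, every entry splits into two nonnegative parts, each of which can be found by comparisons. For sensitivity rank four, we use a property of the faces of five-dimensional convex cones. In Section 4 we apply these protocols to a single edge and, for rank at most three, to a whole tree. In Section 5 we give the examples that prove the lower bounds.

## 2 NOTATIONS

We consider a tree network of nodes $X_i$ with finitely many states, in which each node has at most one parent. For adjacent nodes, $\mathbf P_{ij}$ is the matrix of conditional probabilities $p(X_i|X_j)$. The sensitivity is $\mathbf S_{ij}=\mathbf P_{ij}(\mathbf I-\mathbf E/|X_j|)$, where $\mathbf E$ is the matrix of ones. Its rank is one less than the rank of $\mathbf P_{ij}$ and does not change when the edge is reversed [Kozlov and Singh, 1995].

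Removing an edge divides the tree into two parts, which we give to Alice and Bob. Alice observes an event $E_A$ determined by the nodes of her part, and Bob observes an event $E_B$ determined by his. They are promised that

$$p(E_A,E_B)\ge 2^{-n}.$$

Both know the network and $n$, and they share a source of random bits. Local computation is free.

Fix $0<\epsilon\le1/10$. With probability at least $2/3$, Bob must find $p(Q|E_A,E_B)$ to within $\epsilon$, simultaneously for all events $Q$ of his part. We write $\mathrm{Two}_r(n)$ for the number of bits this takes in the worst case over all networks and all edges of sensitivity rank at most $r$. We write $\mathrm{One}_r(n)$ for the same quantity when only Alice may speak.

Logarithms are to base two, and $|u|$ is the Euclidean norm of a vector $u$. A *facet* of a convex cone is a face whose dimension is one less than that of the cone. A cone has at most countably many facets, since their relative interiors are disjoint open subsets of its relative boundary.

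## 3 DIALOGUES

### 3.1 DEFINITION AND BASIC PROPERTIES

In one *step* of a dialogue, each party sends a bit and privately names a string, and both learn whether the two strings are equal. Two integers between $1$ and $N$ can be compared in $O(\log\log N)$ steps by a binary search for the first bit at which they differ [Nisan, 1993]. The following known lemma lets us count steps instead of bits [Feige et al., 1994; Harms and Riazanov, 2024].

**Lemma 1** *A dialogue of $q$ steps can be simulated with $O(q+\log(1/\delta))$ bits and failure probability at most $\delta$.*

**Proof:** Fix the random bits of the dialogue and extend it by dummy steps. The parties keep a tentative transcript. In each round they compare fresh four-bit hashes of the lists of strings that this transcript declares equal. If the hashes differ, they delete the last step. Otherwise they perform the next step, using fresh four-bit hashes for its comparison.

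The first wrong step of a transcript is always a false equality. Consider the length of the correct prefix minus the length of the remainder. It rises by one in a round without a false hash collision, which has conditional probability at least $7/8$. It falls by at most one in any other round. By Azuma's inequality, after $O(q+\log(1/\delta))$ rounds it is at least $q$ with probability $1-\delta$. □

The next lemma is also standard [Awerbuch and Kleinberg, 2008].

**Lemma 2** *A finite set of vectors of rank at most $k$ contains at most $k$ vectors of which all the others are combinations with coefficients in $[-1,1]$. Hence a matrix of rank at most $k$ with entries in $[0,H]$ has the form $H\langle u_x,v_y\rangle$ with $u_x,v_y\in[-1,1]^k$.*

**Proof:** Choose a basis of maximal volume from the set and use Cramer's rule. For the second statement, apply the first to the rows. □

Let $M$ be a matrix with entries in $[0,1]$, known to both parties. Alice holds a row $x$ and Bob holds a column $y$. To *estimate* the entry means that Bob finds a number within $\epsilon(M_{xy}+2^{-n})$ of $M_{xy}$. A sensitivity of rank $r$ will lead to a matrix of rank $r+1$.

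### 3.2 MATRICES OF RANK FOUR

**Lemma 3** *If $M$ has rank at most four, an entry can be estimated in $O(\log^2(n/\epsilon))$ steps.*

**Proof:** It suffices to achieve error $O(\epsilon)(M_{xy}+2^{-n})$. Put $\delta=\epsilon2^{-n}$. By a volume argument, a maximal set of rows that are $\delta$-separated in the maximum norm has at most $N=(3/\delta)^4$ members. Alice replaces her row by the nearest member, and Bob does the same with columns. This changes the entry by at most $2\delta$, so we may assume that $M$ has at most $N$ rows and columns.

Write $M_{xy}=\langle u,v\rangle$ by Lemma 2. If $|u|$ or $|v|$ is below $\delta$, its owner says so and the answer is zero. A coordinate of a random unit vector in $\mathbb R^4$ has density at most one. By the union bound, some orthonormal coordinate system therefore has

$$|u_1|\ge |u|/(5N)\ \text{ for all rows},\qquad |v_4|\ge |v|/(5N)\ \text{ for all columns}.$$

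Split every vector into its first two and last two coordinates, $u=(u',u'')$. Let $K$ be the cone generated by the vectors of all rows, and define

$$\begin{aligned}
\beta(u',v)&=\inf\{\langle w,v\rangle:\ w\in K,\ w'=u'\},\\
\alpha(u,v'')&=\sup\{\langle u''-w'',v''\rangle:\ w\in K,\ w'=u'\}.
\end{aligned}$$

When $w'=u'$, we have $\langle u-w,v\rangle=\langle u''-w'',v''\rangle$. Therefore

$$\langle u,v\rangle=\alpha(u,v'')+\beta(u',v).\tag{1}$$

The choice $w=u$ shows that $\alpha\ge0$, and the nonnegativity of $M$ shows that $\beta\ge0$. So the two terms can be estimated separately.

The function $\beta(\cdot,v)$ on $\mathbb R^2$ is convex, positively homogeneous, and known to Bob. Alice announces the sign of $u_1$ and a number $a$ within a factor $1+\epsilon$ of $|u_1|$. Since $\delta/(5N)\le|u_1|\le2$, this takes $O(\log(n/\epsilon))$ bits. It remains to estimate $a\,\beta((\pm1,\xi),v)$ at Alice's point $\xi=u_2/|u_1|$.

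For any threshold, the points $\xi$ at which this quantity is at most the threshold form an interval known to Bob. Alice's point is one of at most $N$ publicly known numbers. Two comparisons of positions in their sorted list decide whether it lies in the interval. A binary search over the powers of $1+\epsilon$ between $\delta$ and $2$ uses $O(\log(n/\epsilon))$ thresholds, at $O(\log\log N)$ steps each.

The function $\alpha(u,\cdot)$ is convex, positively homogeneous, and known to Alice. It is treated in the same way with the roles exchanged. □

### 3.3 MATRICES OF RANK FIVE

In five dimensions, one of the terms of (1) would require locating a point in a planar convex set, and comparisons no longer suffice. Instead, the parties will repeatedly agree on a submatrix that contains their entry and whose entries are all much smaller than the previous bound.

Let $B=[-1,1]^5$. A *test* of width $d$ and height $\theta<1$ is a finite family of rectangles $C_l\times D_l\subseteq B\times B$ with Borel sides, such that:

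- $\langle u,v\rangle\le\theta$ on every rectangle;
- the sides belonging to one party, the *speaker*, are pairwise disjoint;
- no point lies in more than $d$ of the sides belonging to the other party.

We denote the union of the rectangles by $S$. A test will cost about $\log d$ steps and gain $\log(1/\theta)$ binary digits.

A *configuration* is a pair of nonempty compact sets $U,V\subseteq B$ with $\langle u,v\rangle\ge0$ on $U\times V$. Its *zero set* is $Z=\{(u,v)\in U\times V:\langle u,v\rangle=0\}$.

**Lemma 4** *For every probability measure $\pi$ on the zero set of a configuration there is $c_0>0$ with the following property. For every $\eta>0$, some test has $\theta\le\eta$, $d\le\theta^{-\eta}$, and $\pi(S)\ge c_0$.*

**Proof:** We may condition $\pi$ on any event of positive probability, and we discard null sets without comment. If $u=0$ or $v=0$ has positive probability, one rectangle suffices. Otherwise we normalize $u$ and $v$ to unit length, which affects heights by a factor of at most five.

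Let $K$ be the closed convex cone generated by $U$. Put $F_v=K\cap v^\perp$, and let $G_u$ be the smallest face of $K$ containing $u$. Almost surely $G_u\subseteq F_v$. The sets $F_v$ and $(K-u)\cap(u-K)$ have closed graphs, and the second has the same span as $G_u$. Thus the subspaces below are Borel functions of $u$ or $v$.

*Part 1: atoms.* Suppose that one of the vectors, say $u$, determines a subspace $L(u)\ni u$ that is almost surely orthogonal to the other vector. Suppose also that, with positive probability, the conditional law of $L(u)$ given $v$ has an atom. Then for some $c_0>0$, with probability at least $c_0$, the subspace $L(u)$ is an atom of conditional mass at least $c_0$.

Partition the set of subspaces into finitely many cells of diameter $\theta$. Let $C_l$ consist of the $u$ with $L(u)$ in cell $l$, and let $D_l=\{v:\pi(C_l|v)\ge c_0\}$. Each $v\in D_l$ is orthogonal to a subspace in cell $l$, so the height is $O(\theta)$. The width is at most $1/c_0$, and $\pi(S)\ge c_0$. This proves the lemma in the presence of atoms.

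If $\dim F_v\ge4$, then $F_v$ is $K$ or a facet of $K$, and the argument applies to $L(v)=F_v^\perp$. If $\dim F_v\le\dim G_u+1$, then $G_u$ is $F_v$ or a facet of $F_v$, and it applies to $L(u)=\operatorname{span}G_u$. We may therefore assume that almost surely

$$\dim G_u=1,\qquad \dim F_v=3,$$

and that the conditional law of $u$ given $v$ has no atoms. Then $F_v$ has infinitely many one-dimensional faces, so it is a pointed cone over a planar convex body, and $u$ spans an extreme ray of it.

*Part 2: the remaining case.* The plane $F_v^\perp$ has an orthonormal basis $v,\tau(v)$. By conditioning and choosing signs, we may assume that one fixed coordinate of $\tau(v)$ is always positive. Write $v\succeq v_0$ if this coordinate of $v-v_0$ is nonnegative. By Lusin's theorem, we may further condition $v$ to lie in a compact set $W$ on which these properties hold and on which the intersection of $F_v$ with the unit ball is continuous in the Hausdorff metric.

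For $v_0,v\in W$ with $|v-v_0|\le1/2$, write

$$v/\langle v,v_0\rangle=v_0+t\,\tau(v_0)+w,\qquad w\in\operatorname{span}F_{v_0}.\tag{2}$$

For a positive integer $J$ we define two quantities:

- $\mu_J(v_0)$ is the largest $|w|$ over $v\in W$ with $v\succeq v_0$ and $|v-v_0|\le2^{-J}$.
- $A_J(u,v_0)$ is the set of $j\in\{0,\dots,J\}$ for which some $v\in W$ satisfies $v\perp u$, $v\succeq v_0$, and $2^{-j}<|v-v_0|\le2^{1-j}$.

We claim that for every fixed $T$,

$$\pi\big(\mu_J(v)>2^{-TJ}\ \text{ and }\ |A_J(u,v)|>J/T\big)\to0\quad\text{as }J\to\infty.\tag{3}$$

To prove this, draw $v_0$, and then draw $u_1,u_2$ independently from the conditional law given $v_0$. An extreme point of a planar convex body shares an edge with at most two other extreme points. Hence $\bar u=(u_1+u_2)/2$ is almost surely in the relative interior of $F_{v_0}$. Fix such a triple. The vector $w$ in (2) is nonnegative as a functional on $F_{v_0}$, so there is $c>0$, independent of $v$, with

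$$\langle\bar u,w\rangle\ge c|w|.\tag{4}$$

Every vector of $F_{v_0}$ of length at most one is within $\omega(v)$ of $F_v$, where $\omega(v)\to0$ as $v\to v_0$ in $W$. Take the inner product of (2) with a vector of $F_v$ that is this close to $\bar u$. The result is

$$0\ge-\omega|t|+(c-\omega)|w|.$$

Thus $w=o(|t|)$ and $v-v_0=t\,\tau(v_0)+o(|t|)$. For $v\succeq v_0$ close to $v_0$ and different from it, we conclude that $t>0$, that $t\sim|v-v_0|$, and that the *slope* $s=w/t$ tends to zero.

Take two such points $v_1,v_2$ with $t_1\le t_2$, and put $\lambda=t_1/t_2$. With the scaling (2),

$$(1-\lambda)v_0+\lambda v_2-v_1=t_1(s_2-s_1).$$

The left side is nonnegative on $F_{v_1}$. So for $u\in F_{v_0}$ of length at most one, with $\omega=\omega(v_1)$,

$$\langle u,s_1\rangle\le\langle u,s_2\rangle+\omega(|s_1|+|s_2|).$$

Taking $u=\bar u$ and using (4) gives

$$(c-\omega)|s_1|\le(1+\omega)|s_2|.\tag{5}$$

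Suppose in addition that $v_1\perp u_1$ and $v_2\perp u_2$. Then $\langle u_2,s_2\rangle=0$ and $\langle u_2,s_1\rangle=2\langle\bar u,s_1\rangle$. Taking $u=u_2$ gives

$$(2c-\omega)|s_1|\le\omega|s_2|.\tag{6}$$

The same holds with $u_1$ and $u_2$ exchanged.

Let $b_J=|A_J(u_1,v_0)\cap A_J(u_2,v_0)|$, and fix $0<\rho<1$. From the common scales, omit $J$ and those below a sufficiently large constant, and keep every second one of the rest. At the kept scales, choose witnesses orthogonal to $u_1$ and to $u_2$ alternately. There are $b_J/2-O(1)$ witnesses, and their values of $t$ decrease. By (6), each slope is at most $\rho$ times as long as the one before it. Applying (5) to the last witness and any point at distance at most $2^{-J}$ gives

$$\mu_J(v_0)=O(\rho^{\,b_J/2}),$$

with a constant independent of $J$. Since $\rho$ is arbitrary,

$$\frac{b_J}{J}\,\mathbf 1[\mu_J(v_0)>2^{-TJ}]\to0$$

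almost surely, and hence in expectation. By conditional independence and the Cauchy–Schwarz inequality,

$$\mathbb E[b_J\mid v_0]=\sum_{j=0}^J\pi(j\in A_J\mid v_0)^2\ge\frac{\big(\mathbb E[\,|A_J|\mid v_0]\big)^2}{J+1}.$$

So $(|A_J|/J)\,\mathbf 1[\mu_J>2^{-TJ}]$ tends to zero in expectation. This proves (3).

*Part 3: the test.* By (3), for large $J$ one of the events $\mu_J(v)\le2^{-TJ}$ and $|A_J(u,v)|\le J/T$ has probability at least $1/3$. Bob is the speaker in both cases.

In the first case, put $\delta=2^{-TJ}$. Divide the vectors $v$ of this event into $O(2^{5J})$ cells of diameter at most $2^{-J}$, and keep a compact subset of each cell with at least half its mass. In one such subset, let $v_0$ be a least point for $\succeq$. Every point of the subset then has $|w|\le\delta$ in (2). Let $t_-$ and $t_+$ be the extreme values of $t$ there. Split the subset into three parts: the points with $t$ within $\sqrt\delta$ of $t_-$, the remaining points with $t$ within $\sqrt\delta$ of $t_+$, and the middle.

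If a unit vector $u\in K$ is orthogonal to one point of a part, its inner product with every point of that part is $O(\sqrt\delta)$. For the end parts this holds because their diameters are $O(\sqrt\delta)$. For the middle, the affine function $t\mapsto\langle u,v_0+t\,\tau(v_0)\rangle$ is at least $-O(\delta)$ at $t_\pm$. It is at most $O(\delta)$ at a point between them that is at least $\sqrt\delta$ from both, so its derivative is $O(\sqrt\delta)$ in absolute value. Pairing each part with the set of all $u$ that satisfy this bound on it gives a test of width $O(2^{5J})$, height $O(2^{-TJ/2})$, and mass at least $1/6$.

In the second case, fix $u$ and consider

$$W_u=\{v\in W:\ v\perp u,\ |A_J(u,v)|\le J/T\}.$$

Group its points by the set $A=A_J(u,v)$. There are $2^{O(J\log T/T)}$ groups. Any two points are comparable under $\succeq$, so within a group every distance above $2^{-J}$ belongs to a scale in $A$. Go through $j=0,\dots,J$. A subset of the group of diameter at most $2^{1-j}$ already has diameter at most $2^{-j}$ if $j\notin A$, and splits into $O(1)$ such sets if $j\in A$. Therefore $W_u$ meets only $2^{O(J\log T/T)}$ cubes of the grid of side $2^{-J}$.

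Pair each cube with the set of $u$ for which its intersection with $W_u$ has positive conditional probability given $u$. This is a test of width $2^{O(J\log T/T)}$, height $O(2^{-J})$, and mass at least $1/3$.

In both cases, taking $T$ and then $J$ large proves the lemma. □

The test in Lemma 4 depends on a measure and concerns only exact zeros. Compactness removes both restrictions.

**Lemma 5** *For every $\gamma>0$ there are $h\in(0,1)$ and a finite set of tests with the following property. For every configuration $(U,V)$, some probability distribution on these tests satisfies*

$$\mathbb E[\log d+3]\le\gamma\,\mathbb E\big[\log(1/\theta)\,\mathbf 1_S(u,v)\big]\tag{7}$$

*for all $(u,v)\in U\times V$ with $\langle u,v\rangle\le h$.*

**Proof:** The sides in Lemma 4 may be taken open in $B$. To see this, first replace them by compact subsets that retain half the mass. Then take neighborhoods small enough to preserve all empty intersections and at most double the height.

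For a test with open sides, the function

$$f=\gamma\log(1/\theta)\,\mathbf 1_S-\log d-3$$

is an increasing limit of continuous functions on $B\times B$. Fix a configuration. By Lemma 4, for every probability measure $\pi$ on $Z$, some such $f$ has a continuous minorant with positive integral.

It follows that some finite convex combination of these minorants is positive everywhere on $Z$. Otherwise the Hahn–Banach theorem would separate their convex hull from the open cone of positive functions in $C(Z)$. That would give a probability measure under which all of them have nonpositive integral. (If $Z$ is empty, take any test.)

By compactness, for some $h>0$ this combination remains positive whenever $u$ is within $h$ of $U$, $v$ is within $h$ of $V$, and $\langle u,v\rangle\le h$. The same distribution on tests thus works for all nearby configurations. The space of configurations is compact in the Hausdorff metric. Take a finite subcover and the smallest of its values of $h$. □

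**Lemma 6** *Let $\gamma>0$. If $M$ has rank at most five, an entry can be estimated with probability at least $0.99$ in $200\gamma n+O(1)$ steps. The additive constant depends only on $\gamma$ and $\epsilon$.*

**Proof:** The parties maintain a submatrix that contains their entry and a bound $H$ on its entries, both known to each of them. They begin with $M$ and $H=1$.

In one stage, they write the submatrix as $H\langle u,v\rangle$ by Lemma 2 and draw a test by Lemma 5. The speaker sends a random hash of $\lceil\log d\rceil+1$ bits of the index of the side containing the speaker's vector. The other party, who has at most $d$ candidate indices, picks one with the same hash. They then compare indices, and a party without an index names a string that cannot match. If the indices are equal, they restrict the submatrix to that rectangle and replace $H$ by $\theta H$.

A stage takes at most $\log d+3$ steps. If $(u,v)\in S$, it succeeds with probability at least $1/2$.

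Call the state *final* if $H\le2^{-n}$ or $M_{xy}>hH$. Since $H$ never increases, a final state remains final. In any other state, (7) shows that the expected cost of a stage is at most $2\gamma$ times the expected increase of $\log(1/H)$. The total increase up to the first final state is at most $n+g$, where $g$ is the largest $\log(1/\theta)$ among the finitely many tests. So the expected cost of reaching a final state is at most $2\gamma(n+g)$.

The parties run for $\lceil200\gamma(n+g)\rceil$ steps. By Markov's inequality, the state is then final with probability at least $0.99$. Alice sends the coordinates of her current vector $u$ to within $\epsilon h/5$. This gives Bob the entry with error at most $\epsilon hH\le\epsilon(M_{xy}+2^{-n})$. □

## 4 PROBABILISTIC INFERENCE

### 4.1 A SINGLE EDGE

**Theorem 1** *For fixed $r$ and fixed $0<\epsilon\le1/10$, the following bounds hold as $n\to\infty$. The lower bounds hold even if Bob has only one binary query.*

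| Rank $r$ | $\mathrm{One}_r(n)$ | $\mathrm{Two}_r(n)$ |
|---|---|---|
| $1$ | $\Theta(\log n)$ | $\Theta(\log\log n)$ |
| $2,\ 3$ | $\Theta(n)$ | $\Omega(\log n)$ and $O(\log^2n)$ |
| $4$ | $\Theta(n)$ | $\Omega(\log n)$ and $o(n)$ |
| $\ge5$ | $\Theta(n)$ | $\Theta(n)$ |

**Proof:** The lower bounds are proved in Section 5. For the upper bounds, let $M$ be the matrix of joint probabilities of an event of Alice's part and an event of Bob's part. By conditional independence, $M$ factors through $\mathbf P_{ij}$, so its rank is at most $r+1$. Put $p=p(E_A,E_B)$.

Bob applies Lemma 2 to the columns of the form $E_B\cap Q$ and obtains at most $r+1$ of them. Their entries in Alice's row are at most $p$, and $2^{-n}\le p$. Estimating these entries with parameter $\epsilon'$ therefore gives every $p(E_A,E_B,Q)$, including $p$ itself, to within $2(r+1)\epsilon'p$. For a sufficiently small constant $\epsilon'$, division gives all posterior probabilities to within $\epsilon$.

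Lemmas 1 and 3 now give $O(\log^2n)$ bits for $r\le3$. Lemmas 1 and 6 give $o(n)$ bits for $r=4$, because $\gamma$ is arbitrary. For any $r$, Alice can instead send her vector from Lemma 2 with $n+O(1)$ bits per coordinate.

It remains to treat $r=1$. The rows of $M$ generate a cone with at most two extreme rays. Hence every row equals $u_1q_1+u_2q_2$, where $q_1,q_2$ are fixed probability distributions on Bob's part and $u_1,u_2\in[0,1]$. Alice rounds each $u_i$ up to a power of $1+\epsilon'$ that is at least $\epsilon'2^{-n}$. This changes each $p(E_A,E_B,Q)$ by $O(\epsilon'p)$.

The resulting posterior is a mixture of $q_1(\cdot|E_B)$ and $q_2(\cdot|E_B)$. Its weight is a monotone function, known to Bob, of the ratio $u_1/u_2$, which has $O(n)$ possible values. Alice can send the ratio in $O(\log n)$ bits. Alternatively, a constant number of comparisons, at $O(\log\log n)$ steps each, determine the weight to within $\epsilon'$. □

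### 4.2 A WHOLE TREE

So far each party has controlled an entire part of the network. For rank at most three, the saving survives when every node is on its own.

**Theorem 2** *Consider a tree network with $m$ nodes, maximum degree $\Delta$, and all sensitivities of rank at most three. Each node knows the network and its own evidence, which is a set of its states. Neighbors share random bits, and all the evidence together has probability at least $2^{-n}$. Then a designated query node can find the posterior probability of a given set of its states to within $\epsilon$, with probability at least $2/3$, using $O(\log^2(n+m))$ bits per edge. The constant depends only on $\Delta$ and $\epsilon$.*

**Proof:** Make the query node the root, and discard states of probability zero. It suffices to estimate the probability $p(E)$ of the evidence, once with and once without the query added to it.

For a state $z$ of a node $X_i$ other than the root, let $\bar p_i(z)=\max_{z'}p(z|z')$, where $z'$ ranges over the states of the parent. For the root, let $\bar p_i$ be its prior distribution. Lemma 2, applied to the conditional distributions, gives $\sum_z\bar p_i(z)\le4$. The matrix $M^i_{z'z}=p(z|z')/\bar p_i(z)$ has rank at most four and entries in $[0,1]$. Let $\lambda_i$ equal $\bar p_i$ on the states allowed by the evidence, and zero elsewhere. Then

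$$p(E)=\sum_{z_1,\dots,z_m}\ \prod_i\lambda_i(z_i)\prod_{i\ne\text{root}}M^i_{z_{\mathrm{pa}(i)}z_i}.\tag{8}$$

Factor each $M^i$ through $\mathbb R^4$. The sum (8) then depends on $\lambda_i$ only through at most $4^\Delta$ linear functionals, and these functionals do not involve the evidence of other nodes. By Carathéodory's theorem, node $i$ can replace $\lambda_i$ by nonnegative weights on at most $4^\Delta+1$ states, preserving these functionals and the total weight. All nodes do this privately, and (8) keeps its value.

Only a bounded number of entries of each $M^i$ are now needed. The parent holds their rows and the child holds their columns. They estimate these entries by Lemmas 1 and 3, with parameters $\epsilon'$ and $n'$ and failure probability at most $1/(6m)$ per edge. The sum (8) is then evaluated from the leaves to the root. Each child passes one number for every retained state of its parent, rounded to the same accuracy.

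All terms are nonnegative, the entries are at most one, and the weights of each node sum to at most four. The result therefore has relative error at most $(1+\epsilon')^{2m}-1$, plus an absolute error $2^{O(m)-n'}$. Suitable values $\epsilon'=\Theta(\epsilon/m)$ and $n'=n+O(m+\log(1/\epsilon))$ give the required accuracy. Each estimate takes $O(\log^2(n+m))$ bits, and each passed number takes $O(\log(n+m))$ bits. □

## 5 EXAMPLES

Each example has two compound nodes. Alice observes the state $x$ of the first. The second has states $(y,b)$ with $b\in\{0,1\}$; Bob observes $y$ and asks about $b$. The joint distribution is proportional to a nonnegative matrix $M_{x,(y,b)}$, so the sensitivity has rank one less than $M$. Whenever the posterior odds are at least $4$ in favor of one value of $b$, an answer within $1/10$ reveals that value.

We use the discrepancy bound [Kushilevitz and Nisan, 1997]. Suppose that, under some distribution of inputs, the probabilities of the two answers within any rectangle differ by at most $\delta$. Then a protocol with error at most $1/3$ needs $\log(1/\delta)-O(1)$ bits.

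**Example 1** *Alice has a string $x\in\{0,1\}^m$, and Bob has a prefix $y=x_1\dots x_{i-1}$. Can a network of rank one or two make him learn $x_i$?*

This is the augmented index problem, whose bounds are known [Miltersen et al., 1998; Viola, 2015]. We recall the arguments, taking $x$ and $i$ uniform. By Fano's inequality, a single message carries a constant amount of information about each $x_i$ given the preceding bits. By the chain rule it has length $\Omega(m)$. For dialogues, let $f$ and $g$ be indicators of the sides of a rectangle. The variables $g(x_1\dots x_{i-1})(-1)^{x_i}$ for different $i$ are orthogonal, so

$$\big|\mathbb E\,f(x)g(y)(-1)^{x_i}\big|\le m^{-1/2}.$$

A dialogue therefore needs $\Omega(\log m)$ bits.

For rank one, read $x$ as an integer, and let $\hat y$ be the $m$-bit integer with digits $y10\dots0$. Put

$$M_{x,(y,0)}=16^{-x},\qquad M_{x,(y,1)}=4\cdot16^{-\hat y}.$$

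This matrix has rank at most two. When $y$ is a prefix of $x$, the odds in favor of $b=x_i$ are at least $4$. The evidence has probability $2^{-O(2^m)}$, so we can take $m=\log n-O(1)$.

For rank two, put $\phi(z)=\sum_j z_j4^{-j}$ for a bit string $z$, and

$$M_{x,(y,b)}=\big(\phi(x)-\phi(y\bar b)\big)^2,$$

where $y\bar b$ is $y$ followed by $1-b$. Every column is quadratic in $\phi(x)$, so the rank is at most three. If $yb$ is a prefix of $x$, then

$$|\phi(x)-\phi(yb)|\le\tfrac13\,4^{-i},\qquad|\phi(x)-\phi(y\bar b)|\ge\tfrac23\,4^{-i}.$$

The odds in favor of $b=x_i$ are again at least $4$. The evidence has probability $2^{-O(m)}$, so we can take $m=\Theta(n)$.

**Answer:** Yes. Hence $\mathrm{One}_1(n)=\Omega(\log n)$ and $\mathrm{Two}_1(n)=\Omega(\log\log n)$, while $\mathrm{One}_2(n)=\Omega(n)$ and $\mathrm{Two}_2(n)=\Omega(\log n)$.

**Example 2** *Alice has a point of the plane, and Bob has a line passing near it. What does it cost to learn on which side of the line the point lies?*

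Take integers $1\le x_1,y_1\le m$, $1\le x_2\le m^2$, and $|y_2|\le4m^2$. Put $\ell=x_1y_1+x_2-y_2$ and

$$M_{x,(y,0)}=(\ell-m)^2,\qquad M_{x,(y,1)}=(\ell+m)^2.$$

Every column is a quadratic polynomial in $(x_1,x_2)$, so $M$ has rank at most six and the sensitivity has rank at most five. The evidence has probability $m^{-O(1)}$, so we can take $m=2^{\Theta(n)}$.

When $m<|\ell|\le2m$, the posterior odds are at least $9$ or at most $1/9$, according to the sign of $\ell$. Let $g(\ell)$ be this sign in that range and zero outside it. The matrix $G_{xy}=g(\ell)$ has $m^3$ rows, at most $9m^3$ columns, and $2m^5$ nonzero entries.

To bound its operator norm, let $x_2$ and $y_2$ range over all integers and take the Fourier transform in these variables. This gives

$$\|G\|\le\sup_{0<|\xi|\le1/2}|\hat g(\xi)|\cdot\big\|\big(e^{2\pi i\xi x_1y_1}\big)_{x_1,y_1\le m}\big\|.$$

Since $g$ is odd and is the difference of the indicators of two intervals,

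$$|\hat g(\xi)|=O\big(\min(m^2|\xi|,\,1/|\xi|)\big).$$

For the second factor we use the large sieve inequality [Montgomery and Vaughan, 1973]: if the numbers $a_j$ are $\delta$-separated modulo one, the matrix $(e^{2\pi i a_jt})$ with $1\le t\le m$ has squared norm at most $m+1/\delta$. Any $\lfloor1/|\xi|\rfloor$ consecutive multiples of $\xi$ are $|\xi|$-separated. Splitting the rows into at most $2m|\xi|+1$ such blocks bounds the second factor by

$$\sqrt{(2m|\xi|+1)(m+1/|\xi|)}=O\big((1+m|\xi|)/\sqrt{|\xi|}\big).$$

Both for $|\xi|\le1/m$ and for $|\xi|\ge1/m$, the product of the two factors is $O(m^{3/2})$. The sum of $G$ over any rectangle is therefore $O(m^{9/2})$. Under the uniform distribution on its nonzero entries, the discrepancy is $O(m^{-1/2})$.

**Answer:** At least $\frac12\log m-O(1)$ bits. Hence $\mathrm{Two}_5(n)=\Omega(n)$, which completes the proof of Theorem 1.

## DISCUSSION

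Counted in bits and in the worst case, the claim of Kozlov and Singh holds up to a constant factor for single messages from rank two on, and for arbitrary dialogues from rank five on. Below rank five, a dialogue is asymptotically cheaper than any single message. Earlier studies of short messages in belief propagation analyze the effect of message errors or design quantizers for the usual messages [Ihler et al., 2005; Kreidl and Willsky, 2009]. We know of no earlier sublinear bound that depends only on the rank and on $n$ for ranks two to four.

The closest results are in communication complexity, and concern the *sign* of an entry of a low-rank matrix. Hatami, Hosseini and Lovett [2020] showed that finding the sign takes linear communication already for matrices of rank three; see also [Ahmed et al., 2024]. Example 2 is a version of their result with a gap, and its idea is theirs. Harms and Zamaraev [2024] obtained protocols of constant cost for sign matrices of rank three that contain no large comparison problem. Lemmas 3 and 6 need no such restriction. For the *size* of an entry, nonnegativity alone moves the onset of linear cost to matrix rank six, and no further.

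Several of our tools have earlier sources. The splitting (1) is a conic form of the Pythagorean theorem for mixed coordinates in information geometry [Amari, 2001]. That the normals of faces of codimension two lie along curves, with a weak form of convexity, goes back to Anderson and Klee [1952] and Zajíček [1979]. Lemma 4 adds the count of scales that makes this useful for communication. Identifying a member of a short list by hashing is standard in interactive coding [Orlitsky, 1990].

Our results concern communication only. The protocols may require heavy local computation, and the linear lower bounds use compound nodes made of $\Theta(n)$ binary nodes. Two quantitative gaps remain. For ranks two and three the cost lies between $\log n$ and $\log^2n$. For rank four the compactness argument gives no explicit rate, and we do not know whether the cost is polylogarithmic.
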